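\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\Cal}{\mathcal{C}}
\newcommand{\caldist}{\mathsf{CalDist}}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{fact}{Fact}

\title{On the Distance from Calibration: A Proof by Dealing Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiao and Zheng (COLT 2024) proved that a forecaster facing $T$ adversarial bits can stay within expected $L_1$ distance $O(\sqrt{T})$ of perfect calibration. Arunachaleswaran, Collina, Roth and Shi (SODA 2025) gave an elementary proof of the deterministic bound $2\sqrt{T}+1$, by tracking the biases of a forecaster that looks one step ahead.

We give a simpler proof, which yields the bound $\sqrt{T}$. It rests on the observation that the forecaster can write down, before the game, the exact string of outcomes that each of its bins will receive. The adversary decides only how much of each string is used. There is then no invariant to maintain, and the analysis reduces to the fact that rounding to the nearest integer changes a number by at most $1/2$.

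By a separate short argument, we show that the $O(\sqrt{T})$ bound is also attained by an exponential moving average of the past outcomes.
\end{abstract}

\section{Introduction}
We consider the prediction game of Foster and Vohra~\cite{FV98}. In step $t \in [T]$, a forecaster announces $p_t \in [0,1]$ while an adversary chooses an outcome $x_t \in \{0,1\}$, each knowing all earlier moves. A sequence of predictions is \emph{perfectly calibrated} if every value it takes equals the average outcome over the steps where it takes that value. These sequences form the set
\[
    \Cal(x) \coloneqq \Big\{q \in [0,1]^T : \sum_{t:\,q_t = \alpha}(x_t - q_t) = 0 \text{ for all } \alpha \in [0,1]\Big\}.
\]
Adapting an offline notion of~\cite{BGHN23}, Qiao and Zheng~\cite{QZ24} score the forecaster by its \emph{calibration distance}
\[
    \caldist(x,p) \coloneqq \min_{q \in \Cal(x)}\|p - q\|_1.
\]
Their main theorem~\cite[Theorem~3]{QZ24} says that some forecaster has expected calibration distance $O(\sqrt{T})$ against every adversary.

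The simplest earlier proof that we know is due to Arunachaleswaran, Collina, Roth and Shi~\cite{ACRS25}. It sorts the steps into bins, records the bias of each bin, and shows by induction on time that the adversary cannot make any bias large. We ask whether this bookkeeping is needed, in the analysis or in the algorithm.

\begin{question}\label{q:analysis}
Can the $O(\sqrt{T})$ bound be proved without following any error through the game?
\end{question}

\begin{question}\label{q:algorithm}
Can it be attained by a forecaster that keeps no bins?
\end{question}

\subsection{Overview of Our Results}

\paragraph{Upper bound via prescribed outcomes.} Our main contribution answers Question~\ref{q:analysis}. It is a proof, a few lines long, of the theorem of Qiao and Zheng in the following stronger form.

\begin{theorem}\label{thm:main}
For every $T \ge 1$, there is a deterministic forecaster whose predictions satisfy $\caldist(x,p) \le \sqrt{T}$ for every $x \in \{0,1\}^T$.
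\end{theorem}

Since the bound holds for each outcome sequence, it holds with probability one against every adaptive, randomized adversary.

\paragraph{Upper bound via a moving average.} Our second result answers Question~\ref{q:algorithm} with a forecaster that remembers only its current prediction. It is not needed for Theorem~\ref{thm:main}, and its proof is somewhat longer.

\begin{theorem}\label{thm:average}
Let $m = \lceil\sqrt{T}\rceil$, $p_1 = 0$, and $p_{t+1} = p_t + (x_t - p_t)/m$. Then $\caldist(x,p) \le 5\sqrt{T} + 2$ for every $x \in \{0,1\}^T$.
\end{theorem}

Both proofs start from the definition of $\caldist$ and use no outside results.

\subsection{Related Work}

\paragraph{Distance from calibration.} The original proof~\cite{QZ24} compares the calibration distance with a fractional relaxation, passes to the smooth calibration error through a duality theorem of~\cite{BGHN23}, and bounds that error using the minimax theorem and sequential Rademacher complexity. The first of these steps is a structural result of independent interest, since sharpened by Wang and Yang~\cite{WY26}. We neither use nor reprove it. Ji and Gu~\cite{JG26} showed that the rate $\sqrt{T}$ is optimal.

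\paragraph{Two adjacent predictions.} Foster~\cite{Fos99} achieved calibration by randomizing between adjacent grid points whose biases have opposite signs. Gupta and Ramdas~\cite{GR22} showed that a much smaller error is possible when the choice between the two points is made after the outcome is revealed. The work closest to ours is~\cite{ACRS25}, which observed that for the calibration distance this late choice costs only the grid spacing, and so obtained the bound $2\sqrt{T}+1$. Our proof of Theorem~\ref{thm:main} takes the grid, the adjacent pair and the late choice from these papers. What we add is that the contents of the bins can be fixed in advance. Section~\ref{sec:discussion} gives a detailed comparison.

\paragraph{Balanced words, stacks and telescoping.} The bit strings that we use are the classical mechanical words, which go back at least to Morse and Hedlund~\cite{MH40}. Placing a prearranged low-discrepancy stack at every site is a familiar device in the study of rotor walks~\cite{HP10}. Theorem~\ref{thm:average} starts from the fact that the residuals of an update with constant step size telescope, which also underlies~\cite{GC21,AJT25}. Its proof splits steps fractionally and then rounds, in the spirit of~\cite{QZ24}.

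\subsection{Organization of the Paper}
Section~\ref{sec:preliminaries} records the one fact about calibration that we need. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:discussion} compares them with earlier work and states an open problem. Theorems~\ref{thm:main} and~\ref{thm:average} are proved in Sections~\ref{sec:upper} and~\ref{sec:average}. Sections~\ref{sec:preliminaries} and~\ref{sec:upper} alone contain the whole proof of the main theorem.

\section{Preliminaries}\label{sec:preliminaries}
Throughout, $[n] = \{1,\ldots,n\}$ and $m \coloneqq \lceil\sqrt{T}\rceil$. As in~\cite{QZ24,ACRS25}, we obtain calibrated sequences by averaging.

\begin{fact}\label{fact:average}
Partition $[T]$ into groups, and let $q_t$ be the average outcome in the group containing $t$. Then $q \in \Cal(x)$.
\end{fact}

\begin{proof}
The terms $x_t - q_t$ sum to zero on each group, and each set $\{t : q_t = \alpha\}$ is a union of groups.
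\end{proof}

\section{Proof Overview}\label{sec:overview}

\subsection{Prescribing the Outcomes}
Lay out a row of decks of cards, face up, with a bit on every card. Let the first deck contain only zeros and the last only ones. Whatever the other decks contain, some deck showing $0$ lies next to a deck showing $1$. The forecaster points between these two, waits for the outcome, and draws the card that matches it. The outcomes assigned to a deck therefore spell out a prefix of that deck, however the adversary plays.

It remains to choose the decks. We place deck $i$ at position $i/m$ and give each of its prefixes an average as close to $i/m$ as possible. For example, when $m = 3$ the decks are
\[
    000000\ldots, \qquad 010010\ldots, \qquad 101101\ldots, \qquad 111111\ldots.
\]
Moving a prediction to the position of its deck costs $1/(2m)$ per step. Moving from there to the average of the prefix costs at most $1/2$ per deck.

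\subsection{The Moving Average}
After scaling by $m$, the moving average is a walk on $[0,m]$ whose $t$-th increment is the residual $x_t - p_t$. The total residual of a group of steps is thus their net displacement. However long the walk is, the portions of it inside a unit interval have net displacement at most $1$. We would like to form one group for each interval $[i-1,i]$, but some steps cross an integer. Each such step can join the group on either side, and a suitable choice adds an error of at most $1/2$ per integer.

\section{Discussion and Open Problems}\label{sec:discussion}

\paragraph{What has been simplified?} The proof in~\cite{ACRS25} has five parts:
\begin{enumerate}
    \item Define a look-ahead forecaster and its running bias at each grid point.
    \item Find adjacent grid points at which the bias changes sign.
    \item Show by induction on time that every bias stays in $[-1,1]$, which bounds the expected calibration error (ECE) of the look-ahead forecaster.
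    \item Prove that the calibration distance is at most the ECE.
    \item Pass to the real forecaster by the triangle inequality.
\end{enumerate}
In Section~\ref{sec:upper}, the decks take the place of part~1, and parts~2 and~5 remain as one line each. Part~3, the core of their analysis, disappears, because the number of ones in a bin is an explicit function of its size. For the same reason the calibrated sequence $q$ has a closed form, so only Fact~\ref{fact:average} remains of part~4, and the ECE is never needed.

The two algorithms are close relatives. One can check that deck $i$ shows $1$ exactly when the sum of $x_t - i/m$ over its earlier draws is at most $i/m - 1/2$. Our forecaster is therefore a version of theirs with shifted thresholds and midpoint predictions, and these two changes account for the better constant. The simplification comes from noticing that under such a rule the adversary has no influence on the order of the bits within a bin.

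Theorem~\ref{thm:average} simplifies the algorithm instead. Its analysis is about as long as that of~\cite{ACRS25}, but the forecaster uses no grid and no search, and the groups are formed only in hindsight.

\paragraph{The optimal constant.} By~\cite{JG26}, every forecaster has expected calibration distance at least $\frac{9}{310}\sqrt{T}$ on some outcome sequence. With Theorem~\ref{thm:main}, this places the value of the game, divided by $\sqrt{T}$, between $9/310$ and $1$. Does this ratio converge, and to what?

\section{Proof of the Upper Bound}\label{sec:upper}

\paragraph{The decks.} For $i \in \{0,1,\ldots,m\}$ and $n \ge 0$, let $s_i(n) \coloneqq \lfloor ni/m + 1/2 \rfloor$, which is $ni/m$ rounded to the nearest integer. Deck $i$ is the sequence whose $n$-th card, for $n \ge 1$, is the bit $s_i(n) - s_i(n-1)$. Its first $n$ cards sum to $s_i(n)$. Deck $0$ contains only zeros, and deck $m$ only ones.

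\paragraph{The forecaster.} At each step $t$:
\begin{itemize}
    \item Let $j \in [m]$ be the smallest index of a deck whose top card is $1$. Predict $p_t = (j - 1/2)/m$.
    \item Observe $x_t$. Remove the top card of deck $j$ if $x_t = 1$, and of deck $j-1$ if $x_t = 0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Deck $j$ shows $1$ and deck $j-1$ shows $0$, so the card drawn at step $t$ equals $x_t$. Group the steps by the deck they draw from, and let $n_i$ be the size of group $i$. The outcomes in this group are the first $n_i$ cards of deck $i$. By Fact~\ref{fact:average}, setting $q_t \coloneqq s_i(n_i)/n_i$ for each $t$ in group $i$ gives $q \in \Cal(x)$. For such $t$,
\[
    |p_t - q_t|
    \le \left|p_t - \frac{i}{m}\right| + \left|\frac{i}{m} - \frac{s_i(n_i)}{n_i}\right|
    \le \frac{1}{2m} + \frac{1}{2n_i},
\]
and the last term can be dropped for $i \in \{0,m\}$, where $q_t = i/m$. Summing over $t$ gives
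\[
    \caldist(x,p) \le \|p - q\|_1 \le \frac{T}{2m} + \frac{m-1}{2} \le \sqrt{T}. \qedhere
\]
\end{proof}

\section{Proof of the Bound for the Moving Average}\label{sec:average}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Each $p_{t+1}$ is a convex combination of $p_t$ and $x_t$, so $u_t \coloneqq mp_t$ lies in $[0,m]$ for all $t \in [T+1]$. Put $d_t \coloneqq u_{t+1} - u_t = x_t - p_t \in [-1,1]$, and write $d(A) \coloneqq \sum_{t \in A}d_t$. Since $u_1 = 0$, for $i \in \{0,1,\ldots,m\}$ we have
\begin{equation}\label{eq:telescope}
    h_i \coloneqq \min\{u_{T+1}, i\} = \sum_{t=1}^{T}\big(\min\{u_{t+1}, i\} - \min\{u_t, i\}\big).
\end{equation}

\paragraph{Cut the walk at one level.} Fix $i \in [m-1]$. Call step $t$ \emph{low} if $u_t, u_{t+1} \le i$, \emph{high} if $u_t, u_{t+1} > i$, and \emph{crossing} otherwise. The $t$-th term in~\eqref{eq:telescope} equals $d_t$ for a low step, equals $0$ for a high step, and lies between $0$ and $d_t$ for a crossing step. Hence $d(A) \le h_i$ when $A$ consists of the low steps and the downward crossings, and $d(A) \ge h_i$ when $A$ consists of the low steps and the upward crossings.

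Pass from the first set to the second by removing or adding one crossing at a time. Each change moves $d(A)$ by at most $1$, so some set $A_i$ along the way satisfies
\begin{equation}\label{eq:cut}
    |d(A_i) - h_i| \le 1/2.
\end{equation}
This set contains every low step and no high step. The sets $A_0 \coloneqq \emptyset$ and $A_m \coloneqq [T]$ also satisfy~\eqref{eq:cut}.

\paragraph{Form the groups.} Steps have length at most $1$. Thus $t \in A_i$ implies $u_t, u_{t+1} \le i+1$, and $t \notin A_i$ implies $u_t \ge i-1$. The first implication gives $A_0 \subseteq A_1 \subseteq \cdots \subseteq A_m$, so the sets $G_i \coloneqq A_i \setminus A_{i-1}$ for $i \in [m]$ partition $[T]$. On $G_i$ we have $u_t \in [i-2,i+1]$, so any two predictions in this group differ by at most $3/m$. Also, $|d(G_i)| \le |h_i - h_{i-1}| + 1 \le 2$ by~\eqref{eq:cut}.

\paragraph{Bound the distance.} For nonempty $G_i$, let $\bar p_i$ and $\bar x_i$ be the averages of $p_t$ and $x_t$ over $G_i$. Since $|G_i| \cdot (\bar x_i - \bar p_i) = d(G_i)$,
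\[
    \sum_{t \in G_i}|p_t - \bar x_i|
    \le \sum_{t \in G_i}|p_t - \bar p_i| + |d(G_i)|
    \le \frac{3|G_i|}{m} + 2.
\]
Summing over the groups and applying Fact~\ref{fact:average} gives $\caldist(x,p) \le 3T/m + 2m \le 5\sqrt{T} + 2$.
\end{proof}

\end{document}
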